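\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Var}{{\mathrm{Var}}}
\newcommand{\RG}{R_{\mathrm G}}
\newcommand{\RV}{R_{\mathrm{var}}}
\newcommand{\RB}{R_{\mathrm{bd}}}
\newcommand{\DB}{\Delta_{\mathrm{bd}}}
\newcommand{\DC}{\Delta_{\mathrm{cube}}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Deviation Bounds in Terms of the Gaussian Minimax Risk \\
       for Independent Noise of Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A signal from a bounded convex class is observed in independent noise of mean
zero and variance at most $\sigma^2$. The noise distributions are unknown and
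may differ from sample to sample. We construct an estimator whose squared
error is, with probability at least $1-e^{-t}$, at most $1+O(\eta)$ times the
{\it Gaussian minimax risk} of the class, plus a remainder. The remainder is
linear in $t$ and in the sup-norm entropy of the class at scale $\eta\sigma$,
with coefficients polynomial in $1/\eta$. It follows that Gaussian noise is
asymptotically least favourable, {\it with the exact constant}, for equally
spaced samples from any infinite-dimensional compact convex class of
continuous functions, and that noise bounded by $\sigma$ is just as hard.
For arbitrary convex classes we show that bounded noise is as hard, up to
absolute constants, as Gaussian noise on the hardest cube. The estimators are
not computationally efficient.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We want to recover a vector $f=(f_1,\ldots,f_n)$ from the noisy samples
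$$y_i=f_i+e_i \qquad (1\leq i\leq n).$$
Typically $f_i=f(\frac{i}{n})$ for a function $f$ on $[0,1]$. We know two
things in advance:

\smallskip

\noindent $\bullet$ \ The {\it signal} $f$ lies in a given non-empty class
$K\subseteq\R^n$.

\smallskip

\noindent $\bullet$ \ The {\it noise} samples $e_i$ are independent and have
mean zero.

\medskip

The error of an estimate $\tilde y$ is
$\|\tilde y-f\|^2=\sum_i(\tilde y_i-f_i)^2$, that is, $n$ times the mean
square error. The {\it minimax risk} is
$\inf_{\tilde y}\sup\E\|\tilde y-f\|^2$, where the supremum runs over all
$f\in K$ and all permitted noise distributions. We compare three versions
of it:

\smallskip

$\RG(K,\sigma)$: \ each $e_i$ has distribution $N(0,\sigma^2)$;

$\RB(K,\sigma)$: \ the $e_i$ have any distributions with $|e_i|\leq\sigma$;

$\RV(K,\sigma)$: \ the $e_i$ have any distributions with
$\E e_i^2\leq\sigma^2$.

\smallskip

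\noindent The theory of wavelet shrinkage was built for the first of these,
and it includes exact asymptotic constants \cite{DJ98}. How much of the
Gaussian theory survives when the noise is not Gaussian?

\medskip

When a linear estimator is asymptotically minimax, as on ellipsoids
\cite{Pinsker}, the Gaussian upper bound carries over at once, because only
variances enter its risk; see Golubev and Nussbaum \cite{GoNu} for Sobolev
classes. For nonlinear wavelet estimators, Neumann and Spokoiny \cite{NS} and
Averkamp and Houdr\'e \cite{AH} recover the Gaussian behaviour on smoothness
classes when the noise has enough moments; \cite{AH} also treats heavy tails
by median filtering. The asymptotic equivalence theory of Grama and Nussbaum
\cite{GrNu} needs a known regular noise model and smoothness above
$\frac12$. Hong and Birget \cite{HB}, whose paper is our starting point, ask
for deviation bounds instead of expectations. They allow arbitrary bounded
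noise distributions, and on the H\"older class $\Lambda^\alpha(M)$ they bound
the mean square error of wavelet shrinkage by a multiple of
$(\frac{\log n}{n})^{2\alpha/(1+2\alpha)}$, with probability
$1-9n^{-1-\delta}$.

For general classes the method of Le Cam and Birg\'e \cite{Birge} gives bounds
up to constant factors. Neykov \cite{Neykov} uses it to find the order of
$\RG$ for every convex $K$, and his upper bound holds for sub-Gaussian noise.
Rates under other noise distributions are studied in \cite{BBS} and \cite{LN}.
Exact Gaussian constants in deviation bounds, under a variance assumption
alone, are known for a single mean, by Catoni \cite{Catoni} and by Lee and
Valiant \cite{LV}. We know of no earlier result that transfers the exact
Gaussian risk to unknown noise for general signal classes.

\medskip

{\bf Conventions:} \ Estimators may be randomized. The letter $C$ denotes
absolute constants. Cubes have sides parallel to the axes, and
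$N(K,\varepsilon)$ is the least number of cubes
$z+[-\varepsilon,\varepsilon]^n$, with $z\in K$, that cover $K$.

Our main result is the following deviation bound.

\begin{thm}\label{main}
Let $0<\sigma\leq B$ and $K\subseteq[-B,B]^n$. Let $\eta=1/L$ for an integer
$L\geq4$, and put $N=N(K,\eta\sigma)$. There is an estimator $\tilde y$,
depending only on $K,\sigma,B,\eta$, with the following property. For every
$f\in K$, all independent $e_i$ with $\E e_i=0$ and $\E e_i^2\leq\sigma^2$,
and every $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{dev}
\|\tilde y-f\|^2\ \leq\ (1+C\eta)\,\RG\big(K,(1+C\eta)\sigma\big)
+CB^2\left(\frac{\ln N}{\eta^2}+\frac{t}{\eta^7}\right).
\end{equation}
If $K$ is convex, the first term can be replaced by $(1+C\eta)\RG(K,\sigma)$,
and the three risks at $(K,\sigma)$ satisfy
\begin{equation}\label{three}
\max\{\RG,\RB\}\ \leq\ \RV\ \leq\
(1+C\eta)\min\{\RG,\RB\}+CB^2\,\frac{\ln N}{\eta^2}.
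\end{equation}
\end{thm}

The entropy $\ln N$ is taken at a fixed fraction of the noise level. This
scale is usually far coarser than the accuracy of estimation, so the remainder
is usually negligible.

\begin{cor}\label{exact}
Fix $\sigma$ and $B$. Let $K_n\subseteq[-B,B]^n$ be convex, put
$R_n=\RG(K_n,\sigma)>0$, and suppose that $\ln N(K_n,\varepsilon)=o(R_n)$ for
each fixed $\varepsilon>0$. Then
$$\RV(K_n,\sigma)\ \sim\ \RB(K_n,\sigma)\ \sim\ R_n .$$
Moreover, if $t_n=o(R_n)$, there are estimators with
$$\PP\big(\|\tilde y-f\|^2\leq(1+o(1))R_n\big)\ \geq\ 1-e^{-t_n},$$
uniformly over $f\in K_n$ and over the noise distributions of
Theorem \ref{main}. The hypothesis holds for the samples at the points
$\frac in$ of

\smallskip

\noindent (a) any infinite-dimensional, relatively compact, convex subset of
$C[0,1]$;

\noindent (b) the non-decreasing functions bounded by $B$, or the functions
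bounded by $B$ whose total variation is at most a given positive number.
\end{cor}

Consider for example the functions in $\Lambda^\alpha(M)$ that are bounded by
$B$, for any $\alpha>0$. Here $R_n$ has order $n^{1/(1+2\alpha)}$, and $\ln N$
is at most polynomial in $1/\eta$. Take $L=\lceil n^\gamma\rceil$ and
$t=n^\gamma$ with $\gamma=\gamma(\alpha)>0$ small. The mean square error is
then at most $(1+O(n^{-\gamma}))R_n/n$, with probability at least
$1-\exp(-n^\gamma)$. In comparison with the mean square bound of \cite{HB},
the logarithm is gone, the leading constant is the minimax one, and the noise
needs only two moments.

Some remainder is necessary in (\ref{three}). Let $\sigma=1$ and let $K$ be
the $\ell_1$ ball of radius $\sqrt n$. Then $\RG$ has order $\sqrt{n\ln n}$
\cite{DJ94}. We have $\RB\leq4\sqrt n$, by choosing any $\tilde y\in K$ with
$\|\tilde y-y\|_\infty\leq1$. And $\RV$ has order $n$, because noise equal to
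$\pm\sqrt n$ with probability $\frac1n$ can imitate a signal with one spike.

For bounded noise we can describe such classes as well. Let $\DB(K,b,t)$ be
the infimum of the $r$ for which some estimator satisfies
$\PP(\|\tilde y-f\|>r)\leq e^{-t}$ for all $f\in K$ and all independent
mean-zero noise with $|e_i|\leq b$. Define the same quantity for the class
$K\cap{\cal Q}$ and $N(0,b^2)$ noise, and let $\DC(K,b,t)$ be its supremum
over the cubes ${\cal Q}$ of side $b$ that meet $K$.

\begin{thm}\label{cube}
For every $K\subseteq\R^n$, $b>0$ and $t\geq2$,
$$\DB(K,b,t)\leq C\DC(K,Cb,t),\qquad \DC(K,b,t)\leq C\DB(K,Cb,t).$$
If $K$ is convex, both inequalities hold with $b$ in place of $Cb$.
\end{thm}

These theorems say what can be achieved in principle. Our estimators are not
wavelet shrinkage, and they involve exponentially large sums or searches. We
do not treat the maximum error, which is also studied in \cite{HB}.

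%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}

Throughout Sections 2 and 3 we have $0<\eta\leq\frac14$. The risk
$\RG(K,\sigma)$ is non-decreasing in $K$ and in $\sigma$, it is invariant
under translations of $K$, and
$\RG(\lambda K,\lambda\sigma)=\lambda^2\RG(K,\sigma)$. A convex set contains a
translate of each of its contractions. Hence
\begin{equation}\label{scale}
\RG(K,\lambda\sigma)\leq\lambda^2\RG(K,\sigma)
\qquad\mbox{for convex $K$ and $\lambda\geq1$.}
\end{equation}

\subsection{Estimation from signs}

We compare different kinds of noise through an intermediate problem. For
$T\subseteq[-\eta,\eta]^n$ let
$$R_\pm(T)=\min_F\ \sup_{\mu\in T}\ \E\|F(\xi)-\mu\|^2,$$
where $\xi_1,\ldots,\xi_n\in\{-1,1\}$ are independent with $\E\xi_j=\mu_j$.
It suffices to consider maps $F:\{-1,1\}^n\to[-\eta,\eta]^n$. These form a
compact convex set, so the minimum is attained. By the minimax theorem,
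$R_\pm(T)$ is the supremum of the Bayes risks of the finitely supported priors
on $T$.

Every function on $\{-1,1\}^n$ has a unique {\it multi-affine} extension to
$\R^n$, that is, an extension which is affine in each variable separately.
For such functions, signs are the worst possible input. The proof is
Lindeberg's replacement method, as used for multilinear polynomials in
\cite{MOO}.

\begin{lem}\label{affine}
Let $h:\R^n\to\R$ be multi-affine. Let $X_1,\ldots,X_n$ be adapted to a
filtration $({\cal F}_j)$, and suppose that
$\E[X_j\,|\,{\cal F}_{j-1}]=\mu_j$ is constant and
$\E[X_j^2\,|\,{\cal F}_{j-1}]\leq1$. If the $\xi_j$ are independent signs with
means $\mu_j$, then $\E h(X)^2\leq\E h(\xi)^2$.
\end{lem}

\pf Take $\xi$ independent of ${\cal F}_n$. We can write
$$h(X_1,\ldots,X_{j-1},x,\xi_{j+1},\ldots,\xi_n)^2=U^2+2UVx+V^2x^2,$$
where $U,V$ are determined by ${\cal F}_{j-1}$ and $\xi_{j+1},\ldots,\xi_n$.
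Conditionally on these, the expectation at $x=X_j$ is at most
$U^2+2UV\mu_j+V^2$, which is the expectation at $x=\xi_j$. Apply this for
$j=n,n-1,\ldots,1$. \qed

To compare signs with Gaussian noise we use mutual information $I$, measured
in nats, and the following identities.

\begin{thm}\label{immse}
{\rm (Guo, Shamai, Verd\'u \cite{GSV}; Guo, Wu, Shamai, Verd\'u \cite{GWSV}.)}
Let $\theta$ be a bounded random vector, let $\zeta$ be an independent
standard Gaussian vector, and put $Y_s=\sqrt s\,\theta+\zeta$. Then
$m(s)=\E\|\theta-\E[\theta|Y_s]\|^2$ is non-increasing, and
$I(\theta;Y_s)=\frac12\int_0^sm(u)\,du$. In dimension one,
$m'(s)=-\E[\Var(\theta|Y_s)^2]$.
\end{thm}

For $\theta\in[-\eta,\eta]^n$ and $0<s\leq1$, let $\xi^s$ be a vector of signs
which, given $\theta$, are independent with means $\sqrt s\,\theta_j$. Write
$I_\pm(s)=I(\theta;\xi^s)$ and $I_{\mathrm G}(s)=I(\theta;Y_s)$.

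\begin{lem}\label{scalar}
For $n=1$, every distribution of $\theta$ on $[-\eta,\eta]$, and $0<s\leq1$:

\smallskip

\noindent (I1) \ \ $I_{\mathrm G}(s)\leq I_\pm(s)$;

\noindent (I2) \ \ $I_\pm(1)\leq I_{\mathrm G}(1+2\eta^2)$;

\noindent (I3) \ \ $I_\pm(1)-I_\pm(s)\geq\frac{1-s}{2}\Var(\theta)$.
\end{lem}

\noindent This calculation is done in the Appendix. We extend it to all $n$
by the standard argument for products of ``more capable'' channels \cite{CK}.
Binary and Gaussian observations have been compared through mutual information
before, for instance in \cite{DAM}. What matters here is that the loss in (I2)
is a change of $s$, and not an additive term that would accumulate with $n$.

\begin{lem}\label{signs}
For every $T\subseteq[-\eta,\eta]^n$, \
$R_\pm(T)\leq(1+2\eta)\,\RG\big(T,(1-\eta)^{-1/2}\big)$.
\end{lem}

\pf Let $\theta$ have a finitely supported prior on $T$. Suppose that the
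coordinates of $\theta$ are observed through independent channels, and that we
change the $j$th observation from $O_j$ to $O'_j$. Let $H$ denote the other
$n-1$ observations. By the chain rule, the total information changes by
$$I(\theta_j;O'_j\,|\,H)-I(\theta_j;O_j\,|\,H).$$
Lemma \ref{scalar} applies to the conditional distribution of $\theta_j$ given
$H$. Changing the channels one at a time, we get (I1) and (I2) in dimension
$n$.

Now pass in the same way from $\xi^s$ to $\xi^1$. Each $H$ that occurs can be
generated from $\xi^1$ by independent sign flips, so
$\E\Var(\theta_j|H)\geq\E\Var(\theta_j|\xi^1)$. With $s=1-\eta$ we obtain
\begin{align*}
\frac\eta2\sum_j\E\Var(\theta_j|\xi^1)
&\ \leq\ I_\pm(1)-I_\pm(1-\eta)\\
&\ \leq\ I_{\mathrm G}(1+2\eta^2)-I_{\mathrm G}(1-\eta)
\ \leq\ \frac{\eta+2\eta^2}{2}\,m(1-\eta).
\end{align*}
The Bayes risk $m(1-\eta)$ is at most $\RG(T,(1-\eta)^{-1/2})$. Take the
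supremum over priors. \qed

\subsection{Relative entropy and aggregation}

We write $D(Q\|P)$ for relative entropy. We use the variational inequality
\begin{equation}\label{gibbs}
\int h\,dQ\ \leq\ D(Q\|P)+\ln\int e^h\,dP ,
\end{equation}
and the chain rule: if $P=P_1\times\cdots\times P_n$, and $Q_j$ is the
conditional distribution under $Q$ of the $j$th coordinate given the earlier
ones, then
\begin{equation}\label{chain}
D(Q\|P)=\sum_j\E_Q\,D(Q_j\|P_j).
\end{equation}

We also need to combine candidate estimates under heavy-tailed noise. The next
lemma is a variant of the truncated min-max method of Audibert and Catoni
\cite{AC}, with the influence function of \cite{Catoni}. Its proof is in the
Appendix.

\begin{lem}\label{agg}
Let $S$ be a set of indices and $B\geq1$. Let $(u^p)$ be a finite family of
fixed vectors in $[-B,B]^S$, with a probability distribution $\pi(p)>0$. There
is an estimator $\hat u$, continuous in $(y_i)_{i\in S}$ and in the $u^p$,
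with the following property. Suppose that $|f_i|\leq B$ and that the $e_i$ are
independent with $\E e_i=0$, $\E e_i^2\leq1$. Put
$\ell(p)=\sum_{i\in S}(u^p_i-f_i)^2$. Then there is a random variable $Z>0$
with $\E Z\leq1$ such that, for all distributions $\rho$ simultaneously,
$$(1-\eta)\sum_{i\in S}(\hat u_i-f_i)^2\leq(1+\eta)\sum_p\rho(p)\ell(p)
+\frac{20B^2}{\eta}\big(2D(\rho\|\pi)+\ln Z\big).$$
\end{lem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deviation bound for $\sum_{i=1}^n(\tilde y_i-f_i)^2$}

By scaling we may take $\sigma=1$. On a single small cube, Lemmas \ref{affine}
and \ref{signs} already control the expected error. However, a multi-affine
estimator can have heavy tails, and we do not know which cube contains $f$.
We deal with both difficulties together:
\begin{itemize}
\item We form one candidate for each cube and each way of overwriting samples
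by signs, and we aggregate the candidates on samples that they have not used.
\item Given any event $A$, we show that overwriting can undo the effect of
conditioning on $A$, at an entropy cost proportional to $\ln(1/\PP(A))$.
\item This bounds $\E[\,\|\tilde y-f\|^2\,|\,A]$ for every $A$, which gives
the deviation bound.
\end{itemize}

\subsection{The estimator}

Write $K=K^1\cup\ldots\cup K^N$, where
$K^k=K\cap(z^k+[-\eta,\eta]^n)$ and $z^k\in K$. Put
$$\kappa=(1-\eta)^3,\qquad T^k=\kappa\,(K^k-z^k).$$
Let $F^k$ attain $R_\pm(T^k)$, and extend its coordinates $F^k_i$ to
multi-affine functions on $\R^n$.

An {\it action} is an element $a\in\{0,1,-1\}$. It either keeps a number $x$
or overwrites it:
$$g(x,0)=x,\qquad g(x,1)=1,\qquad g(x,-1)=-1.$$
Let $\nu$ be the distribution on actions with $\nu(0)=1-\eta$ and
$\nu(\pm1)=\eta/2$.

\medskip

\noindent (Step 1) \ Give the indices $1,\ldots,n$ independent uniform labels
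in $\{1,\ldots,L\}$. The indices with a given label form a {\it fold}.

\smallskip

\noindent (Step 2) \ For each fold $S$, each $k\leq N$ and each
$a\in\{0,1,-1\}^n$, set
\begin{equation}\label{X}
X_j=(1-\eta)\,g(y_j-z^k_j,\,a_j)\ \mbox{ if } j\notin S,\qquad
X_j=0\ \mbox{ if } j\in S.
\end{equation}
For $i\in S$ let $u^{k,a}_i$ be the point of $[-B,B]$ nearest to
$z^k_i+F^k_i(X)/\kappa$. These candidates depend only on the samples outside
$S$.

\smallskip

\noindent (Step 3) \ On each fold apply Lemma \ref{agg} to these candidates,
with $\pi(k,a)=\frac1N\prod_j\nu(a_j)$. Together the folds give a vector
$\hat u\in\R^n$.

\smallskip

\noindent (Step 4) \ Let $\tilde y$ be the average of $\hat u$ over all $L^n$
labellings. It is a continuous function of $y$ alone.

\subsection{Repairing the samples on an event $A$}

We first repair one sample. Conditioning on an event and then correcting the
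coordinates in order is an idea from Marton's proof of the blowing-up lemma
\cite{Marton}. We cannot restore the unknown distribution of a sample, but by
Lemma \ref{affine} two moments are enough.

\begin{lem}\label{repair}
Let $P$ be a distribution on $\R$ with mean $\mu\in[-\eta,\eta]$ and variance
at most $1$. Let $x$ have distribution $Q$, where $d=D(Q\|P)<\infty$. There is
a rule $r(\cdot|x)$ for choosing a random action $a$ such that
$$\E\,g(x,a)=(1-\eta)\mu,\qquad \E\,g(x,a)^2\leq1+2\eta,\qquad
\E\,D\big(r(\cdot|x)\,\|\,\nu\big)\leq\frac{36\,d}{\eta^5}.$$
\end{lem}

\pf Case 1: \ $d>\eta^4/36$. Ignore $x$, and let $a$ be a sign with mean
$(1-\eta)\mu$. The relative entropy is at most
$\ln(2/\eta)\leq1/\eta\leq36d/\eta^5$.

\medskip

\noindent Case 2: \ $d\leq\eta^4/36$. Let $q=dQ/dP$, let
$G=\{q\leq1+\eta\}$, and let $\beta=1-Q(G)$. Recall that
$\int(\sqrt q-1)^2dP\leq d$. On $G$ we have $(q-1)^2\leq5(\sqrt q-1)^2$.
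Outside $G$ we have $1-q^{-1/2}\geq\eta/3$, and therefore
$1\leq q\leq9\eta^{-2}(\sqrt q-1)^2$. It follows that
$$\beta\leq\frac{9d}{\eta^2}\leq\frac{\eta^2}{4},\qquad
\int(1-q1_G)^2\,dP\leq\frac{9d}{\eta^2}.$$
Put $\delta=\mu-\int_Gx\,dQ=\int x(1-q1_G)\,dP$. Since
$\int x^2dP\leq1+\eta^2$, the Cauchy--Schwarz inequality gives
$(1-\eta)|\delta|\leq3\sqrt d/\eta$. Hence
$$s=\frac{(1-\eta)\delta}{(1-\beta)\eta}\qquad\mbox{satisfies}\qquad
|s|\leq\frac{6\sqrt d}{\eta^2}\leq1.$$

If $x\notin G$, let $a$ be a fair sign. If $x\in G$, let $a=0$ with
probability $1-\eta$, and $a=\pm1$ with probability $\eta(1\pm s)/2$. Then
\begin{align*}
\E\,g(x,a)&=(1-\eta)(\mu-\delta)+(1-\beta)\eta s=(1-\eta)\mu,\\
\E\,g(x,a)^2&\leq(1-\eta)(1+\eta)(1+\eta^2)+\eta+\beta\leq1+2\eta.
\end{align*}
A sign with mean $s$ has relative entropy at most $s^2$ with respect to a fair
sign. So the expected relative entropy of the rule is at most
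$$\beta\ln(1/\eta)+\eta s^2\ \leq\ 45d/\eta^3\ \leq\ 36d/\eta^5 .$$ \qed

\begin{lem}\label{cond}
Let $f\in K^k$, and let the $e_i$ be independent with $\E e_i=0$ and
$\E e_i^2\leq1$. Let $A$ be an event determined by $y$, with
$\PP(A)=e^{-\tau}>0$. Then
$$\E\big[\,\|\tilde y-f\|^2\,\big|\,A\big]\ \leq\
\frac{1+\eta}{(1-\eta)^2\kappa^2}\,R_\pm(T^k)
+CB^2\left(\frac{\ln N}{\eta^2}+\frac{\tau}{\eta^7}\right).$$
\end{lem}

\pf Put $x=y-z^k$ and $\mu=f-z^k$. Let $P=P_1\times\cdots\times P_n$ be the
distribution of $x$, and let $Q$ be its distribution given $A$. Then
$D(Q\|P)=\tau$.

Apply Lemma \ref{repair} to $P_j$ and to the conditional distribution $Q_j$ of
$x_j$ given $x_1,\ldots,x_{j-1}$. We get a rule $r_j(\cdot|x_1,\ldots,x_j)$.
It is measurable, since it is given by explicit formulas in the conditional
density. Let $\rho_x$ be the distribution on candidates that selects our cube
$k$ and draws the $a_j$ independently from these rules. (It is used only in
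the analysis.) By (\ref{chain}),
\begin{equation}\label{cost}
\E_Q\,D(\rho_x\|\pi)=\ln N+\sum_j\E_Q\,D(r_j\|\nu)
\ \leq\ \ln N+\frac{36\tau}{\eta^5}.
\end{equation}

Next we bound the error of a candidate drawn from $\rho_x$. Draw $x$ from $Q$,
then $a$ from $\rho_x$, and draw the labels independently of both. Fix an
index $i$, condition on its label, and let $X$ be the vector (\ref{X}) for the
fold that contains $i$. Let ${\cal F}_j$ be generated by the first $j$
samples, actions and labels. The earlier actions depend only on the earlier
samples and on independent randomness. So $x_j$ has distribution $Q_j$ given
${\cal F}_{j-1}$. An index $j\neq i$ lies outside the fold with probability
$1-\eta$, independently of ${\cal F}_{j-1}$, $x_j$ and $a_j$. Therefore
$$\E[X_j|{\cal F}_{j-1}]=\kappa\mu_j,\qquad
\E[X_j^2|{\cal F}_{j-1}]\leq(1-\eta)^3(1+2\eta)\leq1\qquad(j\neq i),$$
while $X_i=0$.

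Let $\xi$ consist of independent signs with means $\kappa\mu_j$, and let
$\xi'$ be the same except that its $i$th sign is fair. Each point has
probability at most $(1-\eta)^{-1}$ times as large under $\xi'$ as under
$\xi$. By Lemma \ref{affine},
$$\E\big(F^k_i(X)-\kappa\mu_i\big)^2\leq\E\big(F^k_i(\xi')-\kappa\mu_i\big)^2
\leq\frac{1}{1-\eta}\,\E\big(F^k_i(\xi)-\kappa\mu_i\big)^2.$$
Projection onto $[-B,B]$ does not increase the distance to $f_i$. Since
$\kappa\mu\in T^k$, summing over $i$ gives
\begin{equation}\label{cand}
\E\sum_{i=1}^n(u^{k,a}_i-f_i)^2\ \leq\ \frac{R_\pm(T^k)}{(1-\eta)\kappa^2}.
\end{equation}

Finally, fix a labelling and a fold $S$. Under $P$ the samples in $S$ are
independent of the candidates for $S$. So Lemma \ref{agg} applies
conditionally on the other samples, and $\E_PZ\leq1$. Hence
$\E_Q\ln Z\leq\ln\E_QZ\leq\tau$. The inequality of Lemma \ref{agg} holds for
all $\rho$ at once, so we may use it with $\rho=\rho_x$. We sum it over the
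$L=1/\eta$ folds and average over $Q$ and the labellings. By convexity of the
squared error, (\ref{cost}) and (\ref{cand}),
$$(1-\eta)\,\E_Q\|\tilde y-f\|^2\leq
\frac{1+\eta}{(1-\eta)\kappa^2}R_\pm(T^k)
+\frac{20B^2}{\eta^2}\Big(2\ln N+\frac{72\tau}{\eta^5}+\tau\Big).$$ \qed

\subsection{The deviation bound}

\noindent{\bf Proof of Theorem \ref{main}:} Write the bound of Lemma
\ref{cond} as $c_1+c_2\tau$, and let
$A=\{\|\tilde y-f\|^2>c_1+c_2t\}$. If $\PP(A)=e^{-\tau}>0$, the lemma gives
$c_1+c_2t<c_1+c_2\tau$. So in all cases $\PP(A)\leq e^{-t}$. By Lemma
\ref{signs} and scaling,
\begin{equation}\label{toG}
\kappa^{-2}R_\pm(T^k)\ \leq\ (1+2\eta)\,\RG\big(K^k,(1-\eta)^{-7/2}\big).
\end{equation}
Since $K^k\subseteq K$, this proves (\ref{dev}). For convex $K$ we can then
apply (\ref{scale}).

The first inequality of (\ref{three}) holds by definition. For the second,
Lemma \ref{cond} with $\tau=0$ gives
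$$\RV(K,1)\leq(1+C\eta)\max_kR_\pm(T^k)+CB^2\eta^{-2}\ln N .$$
By (\ref{toG}) and (\ref{scale}), $R_\pm(T^k)\leq(1+C\eta)\RG(K,1)$. To
compare with $\RB$, let $\xi$ consist of independent signs with mean vector
$\mu\in T^k$, and put $y=z^k+(1-\eta)\xi$. The mean $z^k+(1-\eta)\mu$ of $y$
lies in $K$ by convexity, and the noise is bounded by
$(1-\eta)(1+\eta)\leq1$. Hence $(1-\eta)^2R_\pm(T^k)\leq\RB(K,1)$. \qed

The bound (\ref{toG}) involves only a piece $K^k$ that contains $f$. So we can
pool the pieces of finitely many classes in $[-B,B]^n$. One estimator then
satisfies (\ref{dev}) for all of these classes, with $N$ replaced by the total
number of pieces.

\medskip

\noindent{\bf Proof of Corollary \ref{exact}:} For fixed $\eta$ the remainders
in (\ref{dev}) and (\ref{three}) are $o(R_n)$. This stays true if
$\eta\to0$ slowly enough, which gives both conclusions. It remains to check
the examples.

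In case (a), $N(K_n,\varepsilon)$ is bounded in $n$ by compactness. For every
$d$ the class contains a $d$-dimensional ball in the $L^2$ norm. By
convergence of Riemann sums, $K_n$ contains a $d$-dimensional Euclidean ball
whose radius tends to infinity. Hence $\liminf R_n\geq d\sigma^2$ for every
$d$, and $R_n\to\infty$.

In case (b), each vector in $K_n$ is uniformly within $\varepsilon/2$ of a
step sequence with a bounded number of jumps and with values in a fixed finite
set. So $\ln N(K_n,\varepsilon)=O(\ln n)$. Both classes contain a translate of
$\{h\in\Lambda^1(M):|h|\leq M\}$ for some $M>0$, so $R_n$ is at least of order
$n^{1/3}$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deviation bound for bounded noise and an arbitrary class}

We now prove Theorem \ref{cube}. Fix $K$ and $t\geq2$. A set is
{\it $\varepsilon$-separated} if its points are at Euclidean distance at least
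$\varepsilon$ from each other. Let $\omega(a)$ be the supremum of the
$\varepsilon$ for which $K$ has a finite $\varepsilon$-separated subset $T$,
contained in a cube of side $a$, with
$$|T|\geq2\qquad\mbox{and}\qquad{\mathrm{diam}}(T)^2\leq a^2(\ln|T|+t).$$
The diameter is Euclidean, and the supremum of the empty set is $0$. We shall
bound both $\DB$ and $\DC$ above and below by $\omega$. In the proofs we take
$b=1$.

\subsection{The lower bound}

\begin{lem}\label{low}
Both $\DB(K,b,t)$ and $\DC(K,b,t)$ are at least $\frac12\omega(b/4)$.
\end{lem}

\pf This is Fano's argument. Let $T$ and $\varepsilon$ be as in the definition
of $\omega(\frac14)$. Put $s=\ln|T|+t$ and fix $z\in T$. For $f\in T$ let
$P_f$ be the distribution of $z+\xi/2$, where the $\xi_i$ are independent
signs with means $2(f_i-z_i)$. The noise is bounded by $\frac34$, and
$D(P_f\|P_z)\leq4\|f-z\|^2\leq s/4$. The same bound on the relative entropy
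holds for Gaussian noise.

Suppose that the disjoint events $A_f=\{\|\tilde y-f\|<\varepsilon/2\}$
satisfy $P_f(A_f)\geq1-e^{-t}$ for all $f\in T$. Then some $f\neq z$ has
$P_z(A_f)\leq e^{-t}/(|T|-1)\leq2e^{-s}$. By data processing,
$$D(P_f\|P_z)\geq(1-e^{-2})(s-\ln2)-\ln2 .$$
Since $s\geq2+\ln2$, this exceeds $s/4$, a contradiction. \qed

\subsection{The upper bound}

With bounded noise the data show us a cube that contains $f$. But this cube
depends on the noise, and the possible cubes are too numerous for a union
bound. We choose the cube from a randomly shifted grid, so that it depends on
only a small random part of the noise. Inside the cube we use pairwise tests
in the manner of \cite{Birge}.

We need Hoeffding's inequality: if independent $V_i$ take values in intervals
of lengths $l_i$, then
$\PP(\sum(V_i-\E V_i)\geq x)\leq\exp(-2x^2/\sum l_i^2)$ for $x>0$.

\begin{lem}\label{up}
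Both $\DB(K,b,t)$ and $\DC(K,b,t)$ are at most $501\,\omega(136b)$.
\end{lem}

\pf Fix $\varepsilon>\omega(136)$. Let $T\subseteq K$ be
$\varepsilon$-separated and contained in a cube of side $136$, and let
$u\in T$. Let $r_j$ be the distance from $u$ to its $j$th nearest neighbour in
$T$. The definition of $\omega$, applied to $u$ and its $j$ nearest
neighbours, gives $4r_j^2>136^2(\ln(j+1)+t)$. As $136^2=8\cdot2312$,
\begin{equation}\label{sum}
\sum_{v\in T,\ v\neq u}\exp\Big(-\frac{\|v-u\|^2}{2312}\Big)
\leq e^{-2t}\sum_{j\geq1}\frac1{(j+1)^2}\leq e^{-2t}.
\end{equation}

{\it The estimator.} Let $U_1,\ldots,U_n$ be independent and uniform on
$\{0,\ldots,31\}$, and put $G_i=U_i+32{\mathbb Z}$. Let $g_i\in G_i$ satisfy
$g_i\leq y_i<g_i+32$. The cube ${\cal Q}=\prod_i[g_i-1,g_i+33]$ has side $34$
and contains $f$. For each of the countably many possible cubes, fix in
advance a maximal $\varepsilon$-separated subset $T_{\cal Q}$ of
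$K\cap{\cal Q}$. Define
$$w_i(x)=\min\{1,({\mathrm{dist}}(x,G_i)-1)_+\},\qquad
W(u,v)_i=w_i(u_i)\,w_i(v_i)\,(v_i-u_i).$$
We say that $u$ {\it beats} $v$ if
$\langle W(u,v),\,y-\frac{u+v}2\rangle<0$. Two points cannot beat each other.
Let $\tilde y$ be a point of $T_{\cal Q}$ that beats every point of
$T_{\cal Q}$ at distance at least $500\varepsilon$ from it. If there is none,
let $\tilde y=y$.

\medskip

{\it The weights preserve distances.} Let $T_f$ be a maximal
$\varepsilon$-separated subset of $K\cap(f+[-34,34]^n)$ that contains $f$.
This set is not random. For $x\in T_f$ the events $\{w_i(f_i)w_i(x_i)<1\}$ are
independent, and each has probability at most $\frac8{32}$. Apply Hoeffding's
inequality to their indicators, multiplied by $(x_i-f_i)^2\leq34^2$. We find
that
\begin{equation}\label{E1}
\|W(f,x)\|\geq\|x-f\|/2
\end{equation}
fails with probability at most $\exp(-\|x-f\|^2/2312)$. By (\ref{sum}), it
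holds for all $x\in T_f$ with probability at least $1-e^{-2t}$.

\medskip

{\it The weighted noise is small.} If $w_i(f_i)>0$, then $y_i$ and $f_i$ lie
in the same cell of $G_i$. So ${\cal Q}$ is determined by $U$ and by the $e_i$
with $w_i(f_i)=0$. Condition on these; the other $e_i$ remain independent,
with their original distributions. Choose $u\in T_{\cal Q}$ with
$\|u-f\|\leq\varepsilon$. For $v\in T_{\cal Q}$, Hoeffding's inequality shows
that
\begin{equation}\label{E2}
\sum_iw_i(f_i)\,w_i(v_i)\,(v_i-u_i)\,e_i\ \leq\ \|v-u\|^2/32
\end{equation}
fails with probability at most $\exp(-\|v-u\|^2/2048)$. By (\ref{sum}), it
holds for all $v\in T_{\cal Q}$ with probability at least $1-e^{-2t}$.

\medskip

{\it Conclusion.} Assume (\ref{E1}) for all $x\in T_f$ and (\ref{E2}) for all
$v\in T_{\cal Q}$. Let $v\in T_{\cal Q}$ have
$r=\|v-u\|\geq500\varepsilon$, and write $W=W(u,v)$. Choose $x\in T_f$ with
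$\|x-v\|\leq\varepsilon$. The $w_i$ are 1-Lipschitz and $|v_i-u_i|\leq34$, so
$\|W-W(f,x)\|\leq35(\|u-f\|+\|v-x\|)\leq70\varepsilon$. Hence
$$\|W\|\ \geq\ \tfrac12(r-2\varepsilon)-70\varepsilon\ \geq\ r/3 .$$
Since $|e_i|\leq1$, the number $\langle W,e\rangle$ differs from the sum in
(\ref{E2}) by at most $\sum|u_i-f_i|\,|v_i-u_i|\leq\varepsilon r$. Also
$\|W\|\leq r$ and $\langle W,v-u\rangle\geq\|W\|^2$. Therefore
\begin{align*}
\Big\langle W,\,y-\frac{u+v}2\Big\rangle
&=\langle W,e\rangle+\langle W,f-u\rangle-\tfrac12\langle W,v-u\rangle\\
&\leq\frac{r^2}{32}+2\varepsilon r-\frac{r^2}{18}\ <\ 0 .
\end{align*}
So $u$ beats all such $v$. Thus a point with the required property exists, and
every such point is within $500\varepsilon$ of $u$. We conclude that
$\|\tilde y-f\|\leq501\varepsilon$ with probability at least
$1-2e^{-2t}\geq1-e^{-t}$.

For Gaussian noise and a given cube, use the same tests with $w_i\equiv1$.
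Then $W=v-u$, the sum in (\ref{E2}) equals $\langle W,e\rangle$, and it
satisfies the same tail bound. \qed

\noindent{\bf Proof of Theorem \ref{cube}:} Lemmas \ref{low} and \ref{up} give
the two inequalities. If $K$ is convex, we can contract $T$ towards one of its
points. This shows that $\omega(\lambda a)\leq\lambda\,\omega(a)$ for
$\lambda\geq1$, so $\omega(136b)\leq544\,\omega(b/4)$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\bigskip

\noindent{\large\bf Appendix}

\bigskip

\noindent{\bf Proof of Lemma \ref{scalar}}

\medskip

\noindent Put $V=\Var(\theta)$ and
$\phi(x)=\frac12[(1+x)\ln(1+x)+(1-x)\ln(1-x)]$. Then
$$I_\pm(s)=\E\,\phi(\sqrt s\,\theta)-\phi(\sqrt s\,\E\theta).$$
The second derivative of $\phi(\sqrt s\,x)$ is $s/(1-sx^2)$. That of
$\phi(x)-\phi(\sqrt s\,x)$ is $\frac{1-s}{(1-x^2)(1-sx^2)}\geq1-s$. Taylor's
formula at $\E\theta$ now gives (I3), and also
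$$I_\pm(s)\geq\frac{sV}{2},\qquad I_\pm(1)\leq\frac{V}{2(1-\eta^2)}.$$
Every conditional variance of $\theta$ is at most $\eta^2$. So Theorem
\ref{immse} gives $-\eta^2V\leq m'(s)\leq0$, with $m(0)=V$. Integrating twice,
we get for all $s>0$
$$\frac V2\Big(s-\frac{\eta^2s^2}{2}\Big)\ \leq\ I_{\mathrm G}(s)\ \leq\
\frac{sV}2 .$$
This proves (I1). For $s=1+2\eta^2\leq\frac98$ we have
$s-\frac12\eta^2s^2\geq1+\frac43\eta^2\geq(1-\eta^2)^{-1}$, which proves
(I2). \qed

\bigskip

\noindent{\bf Proof of Lemma \ref{agg}}

\medskip

\noindent Let $\psi(x)={\mathrm{sign}}(x)\ln(1+|x|+x^2/2)$. This function is
odd, and $e^{\psi(x)}\leq1+x+x^2/2$ for all real $x$, because
$(1+x+x^2/2)(1-x+x^2/2)\geq1$. Put $\lambda=\eta/(20B^2)$. For two candidates
$p,p'$ define
$$H(p,p')=\sum_{i\in S}\psi(x_i),\qquad
x_i=\lambda\big[(y_i-u^p_i)^2-(y_i-u^{p'}_i)^2\big].$$
Then $H(p',p)=-H(p,p')$ and $\sum_i\E x_i=\lambda(\ell(p)-\ell(p'))$. Since
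$x_i=\lambda(u^{p'}_i-u^p_i)(2y_i-u^p_i-u^{p'}_i)$, we also have
$$\frac12\sum_i\E x_i^2\ \leq\ \frac{\lambda^2}{2}(4+16B^2)\,\|u^p-u^{p'}\|^2
\ \leq\ \lambda\eta\,\big(\ell(p)+\ell(p')\big).$$
By independence it follows that $\E Z\leq1$, where
$$Z=\sum_{p,p'}\pi(p)\pi(p')
\exp\big(H(p,p')-\lambda(1+\eta)\ell(p)+\lambda(1-\eta)\ell(p')\big).$$

Extend $\ell$ linearly and $H$ bilinearly to distributions. The function
$$\Phi(\rho,\rho')=H(\rho,\rho')+D(\rho\|\pi)-D(\rho'\|\pi)$$
is continuous, antisymmetric, convex in $\rho$ and concave in $\rho'$. By the
minimax theorem, $\max_{\rho'}\min_\rho\Phi=0$. The maximizer $\hat\rho$ is
unique, because $D(\cdot\|\pi)$ is strictly convex; so it depends continuously
on $H$. We set $\hat u=\sum_p\hat\rho(p)u^p$.

For every $\rho$, apply (\ref{gibbs}) to $\rho\times\hat\rho$ and
$\pi\times\pi$:
$$H(\rho,\hat\rho)-\lambda(1+\eta)\ell(\rho)+\lambda(1-\eta)\ell(\hat\rho)
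\leq D(\rho\|\pi)+D(\hat\rho\|\pi)+\ln Z .$$
Together with $\Phi(\rho,\hat\rho)\geq0$, this gives
$$\lambda(1-\eta)\ell(\hat\rho)\leq
\lambda(1+\eta)\ell(\rho)+2D(\rho\|\pi)+\ln Z .$$
Finally, $\sum_{i\in S}(\hat u_i-f_i)^2\leq\ell(\hat\rho)$ by convexity. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
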